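\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{d_{\mathcal{X}}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\LOOCV}{\mathrm{LOOCV}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Direct Proof of the Leave-One-Out Formula\\ for $k$-NN Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanagawa (2024) proved that, in the absence of ties, the leave-one-out
cross-validation (LOOCV) score of $k$-nearest neighbours ($k$-NN) regression is
$(k+1)^2/k^2$ times the training error of $(k+1)$-NN regression. We give a
shorter proof, with no intermediate lemma. When outputs are measured from the
held-out output, the two residuals are the same sum, divided by $k$ in one case
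and by $k+1$ in the other. The argument also applies when ties are broken by
index. The formula is then exact for all outputs if and only if no input occurs
more than $k+1$ times.
\end{abstract}

\section{Introduction}

In $k$-nearest neighbours ($k$-NN) regression \citep{stone1977}, a prediction is
the mean of the outputs observed at the $k$ closest training inputs. Its
accuracy depends on $k$, which is commonly chosen by leave-one-out
cross-validation (LOOCV) \citep{stone1974}. This choice is supported by the
consistency result of \citet{li1984} and the finite-sample bounds of
\citet{azadkia2019}.

For a sample of size $n$, the definition of the LOOCV score involves $n$ fits.
\citet[Corollary~1]{kanagawa2024} showed that one fit suffices: if there are no
ties, {\em the score equals $(k+1)^2/k^2$ times the training mean square error of
$(k+1)$-NN regression}. His proof, the only one of this statement that we know
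in the literature, has three stages. It matches the neighbours before and after
deletion rank by rank, derives a lemma expressing the held-out prediction
through the full-data prediction, and substitutes the lemma into the score to
extract a common factor.

The ingredients have a longer history. \citet[Section~12.1.D]{hjort1986} noted
that leave-one-out error rates of the $k$-NN classifier cost no more to compute
than its training error rates. The closest earlier calculation that we know is
in the proof of Proposition~4 of \citet{rosset2020}. They remove a point from
its own neighbourhood to relate the in-sample bias of $k$-NN to the
out-of-sample bias of $(k-1)$-NN, which amounts to the same cancellation for
noiseless outputs. The scaling factor also has the form familiar from deletion
formulas for linear smoothers \citep[e.g.,][]{craven1979}.

This paper proves Kanagawa's formula by {\em writing both residuals as one sum of
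output differences, to which the held-out point contributes zero}
(Theorem~\ref{thm:main} in Section~\ref{sec:proof}). The rank matching, the
prediction lemma and the substitution are then unnecessary. The original proof
is already elementary, so the saving is modest. Centring a mean at one of its
terms is a standard device, and the relation between the two neighbourhoods is
the one used in the works above; we claim neither as new.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:proof}
contains the whole proof. Section~\ref{sec:example} gives an example,
Section~\ref{sec:ties} treats ties as a by-product, and
Section~\ref{sec:conclusions} concludes.

\section{$k$-NN Regression and LOOCV}
\label{sec:setting}

Let $(\X,\dist)$ be a metric space, and let
$$
D_n := \big((x_1,y_1),\dots,(x_n,y_n)\big), \qquad x_i\in\X,\quad y_i\in\mathbb{R}^M,
$$
be the training data. We write $D_n^{-\ell}$ for the data without the $\ell$-th
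pair, the other pairs keeping their indices, and $\|\cdot\|$ for the Euclidean
norm. Throughout, $1\le k\le n-1$, which is the range in which the LOOCV score
is defined.

\subsection{$k$-NN Regression}

For a dataset $D$ and a point $x\in\X$, let $\NN(x,k,D)$ be a set of $k$ indices
of $D$ such that $\dist(x,x_i)\le\dist(x,x_j)$ whenever $i$ is in the set and
$j$ is an index of $D$ outside it. The prediction at $x$ is
$$
\hat f_{k,D}(x) := \frac1k\sum_{i\in\NN(x,k,D)} y_i .
$$
At training inputs, the neighbour sets are unique under the following condition
of \citet{kanagawa2024}.

\begin{assumption}[Tie-breaking]\label{as:ties}
The inputs $x_1,\dots,x_n$ are distinct, and for each $\ell$ so are the distances
$\dist(x_\ell,x_1),\dots,\dist(x_\ell,x_n)$.
\end{assumption}

\subsection{Leave-One-Out Cross-Validation (LOOCV)}

LOOCV predicts each output from the other $n-1$ pairs and averages the squared
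errors:
$$
\LOOCV(k,D_n) := \frac1n\sum_{\ell=1}^n
\big\|\hat f_{k,D_n^{-\ell}}(x_\ell)-y_\ell\big\|^2 .
$$

\section{Direct Proof of the LOOCV Formula}
\label{sec:proof}

The proof rests on one observation: {\em a residual at $x_\ell$ is an average of
differences $y_i-y_\ell$, and the difference with $i=\ell$ is zero.}

\begin{theorem}[\citealp{kanagawa2024}]\label{thm:main}
If Assumption~\ref{as:ties} holds, then
\begin{equation}\label{eq:main}
\LOOCV(k,D_n)=\left(\frac{k+1}{k}\right)^2\frac1n\sum_{\ell=1}^n
\big\|\hat f_{k+1,D_n}(x_\ell)-y_\ell\big\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\ell$. The set $N:=\NN(x_\ell,k+1,D_n)$ contains $\ell$, the only index at
distance zero from $x_\ell$. Its other $k$ members are closer to $x_\ell$ than
all indices outside $N$, so they form $\NN(x_\ell,k,D_n^{-\ell})$. Hence
\begin{equation}\label{eq:sum}
k\big(\hat f_{k,D_n^{-\ell}}(x_\ell)-y_\ell\big)
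=\sum_{i\in N}(y_i-y_\ell)
=(k+1)\big(\hat f_{k+1,D_n}(x_\ell)-y_\ell\big),
\end{equation}
since the term $i=\ell$ vanishes. Divide by $k$, take squared norms and average
over $\ell$.
\end{proof}

Thus the factor $(k+1)/k$ is the effect of counting one extra zero in an
average. The prediction formula of \citet[Lemma~1]{kanagawa2024}, which we did
not use, can be recovered by rearranging~\eqref{eq:sum}.

\section{Example}
\label{sec:example}

Take the inputs $0,1,3$ on the real line, with outputs $0,2,6$, and let $k=1$.
The sums in~\eqref{eq:sum} are $2,-2,-4$. These are the held-out $1$-NN
residuals, so $\LOOCV(1,D_3)=8$. Their halves $1,-1,-2$ are the training
residuals of $2$-NN regression, with mean square $2$, and~\eqref{eq:main} reads
$8=2^2\cdot 2$.

The example also shows why one cannot simply quote the usual shortcut for linear
smoothers. That shortcut divides a training residual by one minus the weight of
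the point's own output, to obtain the held-out residual of {\em the same} method.
Applied to $2$-NN regression, it would give $\LOOCV(2,D_3)=8$. In fact the
held-out $2$-NN residuals are $4,1,-5$, so $\LOOCV(2,D_3)=14$. A correct proof
along these lines must freeze the neighbourhood $N$, identify the deleted fit as
a $k$-NN fit, and establish the deletion formula for the frozen average. The
last two steps already make up the proof above.

\section{Discussion on the Tie-breaking Condition}
\label{sec:ties}

\citet[Section~5]{kanagawa2024} pointed out that a duplicated input may be left
out of its own neighbourhood. He also found in experiments that the formula then
overestimates the LOOCV score for small $k$. Our argument makes this precise for
a fixed tie-breaking rule.

Drop Assumption~\ref{as:ties}, and in every fit rank equidistant inputs by
increasing index. Let $F(k,D_n)$ denote the right-hand side of~\eqref{eq:main}.
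Let $m(x)$ be the number of indices $i$ with $x_i=x$, and put
$$
b_k:=\sum_{x}\max\{m(x)-k-1,\ 0\},
$$
where the sum is over the distinct training inputs.

\begin{corollary}\label{cor:ties}
Fix the inputs and break ties by index.
\begin{enumerate}
\item[(i)] Suppose $y_i=f(x_i)+\varepsilon_i$ for a function
$f:\X\to\mathbb{R}^M$, where the $\varepsilon_i$ are independent with mean zero
and $\mathbb{E}\|\varepsilon_i\|^2=\sigma^2<\infty$. Then
$$
\mathbb{E}\big[F(k,D_n)-\LOOCV(k,D_n)\big]
=\frac{2(k+1)}{k^2}\,\frac{b_k}{n}\,\sigma^2 .
$$
\item[(ii)] Formula~\eqref{eq:main} holds for all
$y_1,\dots,y_n\in\mathbb{R}^M$ if and only if no input occurs more than $k+1$
times.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\ell$ and let $N:=\NN(x_\ell,k+1,D_n)$. Deleting $\ell$ does not change the
relative ranking of the other indices. So if $\ell\in N$, we again have
$N\setminus\{\ell\}=\NN(x_\ell,k,D_n^{-\ell})$, and~\eqref{eq:sum} shows that
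$\ell$ contributes equally to the two scores.

We have $\ell\notin N$ exactly when at least $k+1$ indices $i<\ell$ satisfy
$x_i=x_\ell$, and there are $b_k$ such $\ell$. For each of them, the two
predictions average the outputs at $j=k+1$ and $j=k$ other copies of $x_\ell$.
The value $f(x_\ell)$ cancels from each residual, so by independence its
expected squared norm is $(1+1/j)\sigma^2$. The expected contribution of $\ell$
to $F-\LOOCV$ is therefore
$$
\frac{\sigma^2}{n}\left[\left(\frac{k+1}{k}\right)^2\frac{k+2}{k+1}
-\frac{k+1}{k}\right]=\frac{2(k+1)}{k^2}\,\frac{\sigma^2}{n},
$$
which proves (i).

If $b_k=0$, every $\ell$ belongs to its own neighbour set, so~\eqref{eq:main}
holds for all outputs. If $b_k>0$, then (i) with standard Gaussian noise shows
that~\eqref{eq:main} fails for some outputs. This proves (ii).
\end{proof}

Under this rule, equal distances between distinct inputs do no harm. The
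expected error caused by duplicates is nonnegative and nonincreasing in $k$, and
it vanishes once $k+1$ reaches the largest multiplicity. This agrees
qualitatively with the experiments cited above, although the software used there
need not break ties by index.

\section{Conclusions}
\label{sec:conclusions}

The held-out $k$-NN residual and the training $(k+1)$-NN residual are two
normalisations of one sum, and Kanagawa's formula follows by squaring. The
argument needs only that each point belongs to its own neighbour set, and that
deleting it preserves the ranking of the others.

\begin{thebibliography}{9}

\bibitem[Azadkia(2019)]{azadkia2019}
Azadkia, M. (2019).
Optimal choice of $k$ for $k$-nearest neighbor regression.
arXiv:1909.05495.

\bibitem[Craven and Wahba(1979)]{craven1979}
Craven, P. and Wahba, G. (1979).
Smoothing noisy data with spline functions.
{\em Numerische Mathematik}, 31:377--403.

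\bibitem[Hjort(1986)]{hjort1986}
Hjort, N.~L. (1986).
{\em Notes on the Theory of Statistical Symbol Recognition}.
Report 778, Norwegian Computing Centre. Reissued as arXiv:2606.11726.

\bibitem[Kanagawa(2024)]{kanagawa2024}
Kanagawa, M. (2024).
Fast computation of leave-one-out cross-validation for $k$-NN regression.
{\em Transactions on Machine Learning Research}. arXiv:2405.04919.

\bibitem[Li(1984)]{li1984}
Li, K.-C. (1984).
Consistency for cross-validated nearest neighbor estimates in nonparametric
regression.
{\em Annals of Statistics}, 12(1):230--240.

\bibitem[Rosset and Tibshirani(2020)]{rosset2020}
Rosset, S. and Tibshirani, R.~J. (2020).
From fixed-X to random-X regression: Bias-variance decompositions, covariance
penalties, and prediction error estimation.
{\em Journal of the American Statistical Association}, 115(529):138--151.
Numbering as in arXiv:1704.08160.

\bibitem[Stone(1977)]{stone1977}
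Stone, C.~J. (1977).
Consistent nonparametric regression.
{\em Annals of Statistics}, 5(4):595--620.

\bibitem[Stone(1974)]{stone1974}
Stone, M. (1974).
Cross-validatory choice and assessment of statistical predictions.
{\em Journal of the Royal Statistical Society, Series B}, 36(2):111--147.

\end{thebibliography}

\end{document}
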